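# WORST-CASE RATES FOR SEMIPARAMETRIC LEAST SQUARES WITH CURRENT STATUS DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semiparametric least squares (SLS) estimator of the regression parameter in the accelerated failure time model with current status data, without any smoothness condition on the design. We assume bounded covariates, a Lipschitz error distribution function, response probabilities bounded away from 0 and 1, and a quadratic identification condition. The estimator then converges uniformly at rate $n^{1/3}$. The rate improves to $n^{5/12}$ if the design has no atoms, or if ties are broken at random. The rank estimator converges uniformly at rate $n^{1/4}$. Examples with one covariate and normal errors show that all three rates are exact in the worst case, and that none of the exponents can be raised even for designs that do not change with $n$. In particular, the SLS estimator need not be $\sqrt n$ consistent when the information is positive and the least favorable direction is smooth.

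2020 Mathematics Subject Classification: 62G20, 62N02, 62F12.

Key words and phrases: current status data, isotonic regression, lower bound, rank estimator, ties.

## 1. Introduction

In a current status study each subject is inspected once, and the record shows only whether the event of interest has already happened. Write $Y$ for the event time, $T$ for the inspection (censoring) time and $Z\in\mathbb R^d$ for a covariate. We observe $(T,\Delta,Z)$, where $\Delta=1\{Y\le T\}$. In the accelerated failure time model,

$$Y=\beta_0'Z+\varepsilon, \tag{1}$$

where $\varepsilon$ is independent of $(T,Z)$ and has an unknown distribution function $F_0$. We call the law of $(T,Z)$ the *design*.

Ma [11] estimated $(\beta_0,F_0)$ by least squares over all distribution functions. Lemma 1 of [11] gives the rate $n^{1/3}$, and Lemma 2, whose proof is sketched, asserts that the estimator of $\beta_0$ is $\sqrt n$ consistent and asymptotically normal. A notable feature of that paper is that the design is not required to have a density. One of its simulations uses only the two inspection times $T=\pm1$. In all its simulations, the SLS estimator is more variable than the rank estimator of Aragón and Quiroz [2] and Abrevaya [1].

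Other work imposes regularity on the design. Murphy, van der Vaart and Wellner [12] obtained the rate $n^{1/3}$ for the maximum likelihood estimator. Balabdaoui, Durot and Jankowski [3] obtained the same rate for least squares in the monotone single index model with continuous covariates, and their simulations suggest a rate strictly between $n^{1/3}$ and $n^{1/2}$. Groeneboom and Hendrickx [9] constructed $\sqrt n$ consistent score estimators for smooth designs. Balabdaoui and Groeneboom [4] record the $\sqrt n$ consistency of least squares as open.

We ask what can be guaranteed when, as in [11], the design need not be regular. Under the conditions of Section 2.1 there are three answers.

1. The rate $n^{1/3}$ for $\beta_0$ is sharp, already for the two inspection times $\pm1$.
2. The obstruction is replicated design points. Without them, or after ties are broken at random, the exact worst-case rate is $n^{5/12}$.
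3. The exact worst-case rate of the rank estimator is $n^{1/4}$. In the worst case, the comparison made in [11] is therefore reversed.

Section 2 defines the estimators and states the results. Section 3 describes the designs that give the lower bounds and relates them to the conditions of [11]. Section 4 contains concluding remarks, and the proofs are in the Appendix.

## 2. Semiparametric Least Squares Estimator

### 2.1. Estimation

Let $(T_i,\delta_i,Z_i)$, $i=1,\dots,n$, be i.i.d. observations from (1). The SLS estimator $\hat\beta$ is any minimizer, over a compact set $\mathbb B\subset\mathbb R^d$, of

$$R(\beta)=\min_F\sum_{i=1}^n\{\delta_i-F(T_i-\beta'Z_i)\}^2, \tag{2}$$

where $F$ ranges over all distribution functions.

To break ties, draw i.i.d. uniform variables $V_1,\dots,V_n$ once, independently of the data. Let $\pi_\beta(i)$ be the rank of $(T_i-\beta'Z_i,V_i)$ in lexicographic order. Let $\tilde R(\beta)$ be the residual sum of squares of the isotonic regression of the $\delta_i$ on these ranks. The *tie-broken SLS estimator* $\tilde\beta$ is any minimizer of $\tilde R$ over $\mathbb B$. We have $\tilde R(\beta)\le R(\beta)$, with equality if the $T_i-\beta'Z_i$ are distinct. The *rank estimator* $\check\beta$ is any maximizer of $\sum_i\delta_i\pi_\beta(i)$ over $\mathbb B$.

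Write $U=T-\beta_0'Z$, and let $|\cdot|$ be the Euclidean norm. For positive constants $M,\eta,\kappa$ we assume:

(C1) $\beta_0$ is an interior point of $\mathbb B$, and $|Z|\le M$ almost surely.

(C2) $F_0$ is Lipschitz with constant $M$, and $\eta\le F_0(U)\le1-\eta$ almost surely.

(C3) $E\{F_0(U)-F(T-\beta'Z)\}^2\ge\kappa|\beta-\beta_0|^2$ for all $\beta\in\mathbb B$ and all nondecreasing $F:\mathbb R\to[0,1]$.

Apart from the Lipschitz bound, C1 and C2 are boundedness conditions of the kind made in [11]. Condition C3 is a global form of the quadratic inequality used there to derive the rate $n^{1/3}$. Some such condition is needed, since C1 and C2 allow a constant covariate. If a design $Q_0$ satisfies C3, then so does $(Q_0+Q)/2$ for every $Q$, with $\kappa/2$ in place of $\kappa$. Thus C3 implies no smoothness.

For fixed $d,\mathbb B,M,\eta,\kappa$, let $\mathcal P$ be the class of models satisfying C1–C3. Let $\mathcal P_c$ be the subclass in which the joint law of $(T,Z)$ has no atoms. A model in $\mathcal P_c$ may have discrete $T$ or discrete $Z$.

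### 2.2. Asymptotic results

We say that $X_n=O_p(r_n)$ uniformly over a class if $\limsup_n\sup_PP(|X_n|>Ar_n)\to0$ as $A\to\infty$.

**Theorem 1** (Upper bounds). *For every fixed $d$:*

*(i) $\hat\beta-\beta_0=O_p(n^{-1/3})$ uniformly over $\mathcal P$.*

*(ii) $\hat\beta-\beta_0=O_p(n^{-5/12})$ uniformly over $\mathcal P_c$, and $\tilde\beta-\beta_0=O_p(n^{-5/12})$ uniformly over $\mathcal P$.*

*(iii) $\check\beta-\beta_0=O_p(n^{-1/4})$ uniformly over $\mathcal P$.*

The main part is (ii). Isotonic regression can overfit the sum of squares by order $n^{1/3}$. The usual entropy argument compares this whole amount with the signal $n|\beta-\beta_0|^2$, and so stops at $n^{-1/3}$. We show that, once ties are broken, the expected overfit cannot cancel the signal: given the design, the expected criterion exceeds its value at $\beta_0$ by a multiple of $n|\beta-\beta_0|^2$. Only the fluctuations of the criterion then matter, and these are of order $n^{1/6}$. Balancing the two gives $n^{-5/12}$.

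**Theorem 2** (Lower bounds). *Let $d=1$, $\mathbb B=[1/2,2]$, $\beta_0=1$ and $\varepsilon\sim N(0,1)$. There are numerical constants $M,\eta,\kappa,c,p_0>0$ for which the following holds. Consider any of these cases:*

*(i) $b_n=\hat\beta$, $r_n=n^{-1/3}$, $p=1$, and designs in $\mathcal P$ with $P(T=1)=P(T=-1)=1/2$;*

*(ii) $b_n=\hat\beta$ or $\tilde\beta$, $r_n=n^{-5/12}$, $p=p_0$, and designs in $\mathcal P_c$ with $E(Z\mid U)=-U$;*

*(iii) $b_n=\check\beta$, $r_n=n^{-1/4}$, $p=1/3$, and designs as in (ii).*

*Then:*

*(a) There is a sequence of such designs along which $\liminf_nP(|b_n-\beta_0|\ge cr_n)\ge p$.*

*(b) For every sequence $\gamma_n\to0$ there is one such design, not depending on $n$, for which $\limsup_nP(|b_n-\beta_0|\ge\gamma_nr_n)\ge p$.*

Both theorems hold for every choice among multiple optimizers. Table 1 summarizes them.

**Table 1.** Worst-case errors under C1–C3. The upper bounds hold for every fixed $d$, and the matching examples have $d=1$.

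| Estimator | All designs | Designs without atoms |
|---|---|---|
| SLS | $n^{-1/3}$ | $n^{-5/12}$ |
| Tie-broken SLS | $n^{-5/12}$ | $n^{-5/12}$ |
| Rank | $n^{-1/4}$ | $n^{-1/4}$ |

## 3. Examples

### 3.1. Construction

Take the setting of Theorem 2, and write $\Phi$ and $\varphi$ for the standard normal distribution function and density. We specify the law of $(U,T)$ on $[-4,2]\times[-1,1]$ and put $Z=T-U$. With $s=1-1/\beta\in[-1,1/2]$,

$$T-\beta Z=\beta(U-sT),\qquad |s|/2\le|\beta-1|\le2|s|.$$

The observations are thus ordered by $U-sT$, and we use $s$ as the parameter.

Under the base design $Q_0$, $U$ is uniform on $[-4,0]$ and $T$ is an independent random sign. For every $F$,

$$E_{Q_0}\{\Phi(U)-F(U-sT)\}^2\ge\frac1{16}\int_{-3}^{-1}\{\Phi(x+s)-\Phi(x-s)\}^2dx\ge \frac{\varphi(4)^2}{2}s^2 .$$

Hence every design $Q\ge Q_0/2$ on this rectangle satisfies C1–C3 with numerical constants.

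We add a component $Q_n'$ with weight $\alpha$, located in a closed interval $J\subset[1,2]$. Divide $J$ into $k$ equal parts of length $\tau$, with midpoints $u_1<\dots<u_k$. The component consists of $k$ equally likely clusters, one at each $u_j$, with expected size $m=\alpha n/k$. The order within every cluster switches at the same small value $s=w$.

**Discrete censoring.** Cluster $j$ consists of three atoms of $(U,T)$,

$$(u_j,-1),\qquad(u_j+2w,1),\qquad(u_j+6w,1), \tag{3}$$

with weights $1/2$, $1/4$, $1/4$. The heavy atom comes first when $|s|<w$, and is in the middle when $s=2w$. Isotonic regression of three group means fits noise better when the largest group is in the middle. This dependence on the weights is familiar from Bartholomew's test [5]. With $k\asymp n^{1/3}$ clusters, the wrong order gains a multiple of $n^{1/3}$. This outweighs the loss $O(nw^2)$ if $w$ is a small multiple of $n^{-1/3}$.

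The scale $n^{-1/3}$ also appears in work on estimating the monotone function itself. See Tang, Banerjee and Kosorok [14] on inspection grids, and Dai et al. [8] on bias.

**Designs without atoms.** In cluster $j$, draw $\zeta$ uniformly from $[0,n^{-2}]$ and set

$$U=u_j+w\zeta,\qquad T=\begin{cases}\zeta&\text{with probability }1/(1+\zeta),\\-1&\text{otherwise.}\end{cases} \tag{4}$$

The rare value $-1$ serves only to make $E(T\mid U)=0$. When $T=\zeta$, we have $U-sT=u_j+(w-s)\zeta$, so each cluster is reversed as $s$ passes $w$. The reversal carries almost no information. However, it changes the least squares criterion by a random amount of order $n^{1/6}$ if $k\asymp n^{1/3}$. It changes the rank criterion by a random amount of order $n^{3/2}$ if $k=1$.

### 3.2. Pseudo-information

All these designs satisfy conditions A1–A5 of [11], with the bounds in A5 understood on the compact range of the index.

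Lemma 2 of [11] also assumes two pseudo-information conditions, I1 and I2. As printed, the second derivatives in those conditions all contain the factor $\Delta-F$ and have mean zero, so we read the conditions with the derivatives recomputed. With $f_0=F_0'$, condition I1 then asks that $a^*(u)=-f_0(u)E(Z\mid U=u)$ be an admissible smooth perturbation. Condition I2 asks that

$$E\{f_0^2(U)\operatorname{var}(Z\mid U)\}\quad\text{and}\quad E\big[F_0(U)\{1-F_0(U)\}f_0^2(U)\operatorname{var}(Z\mid U)\big]$$

be positive and finite.

In Theorem 2(ii), $a^*(u)=u\varphi(u)$ on the range of $U$. This extends to a smooth compactly supported function with integral zero. Also $\operatorname{var}(Z\mid U)=1$ for $U\in[-4,0]$. Both conditions therefore hold. Taking $\gamma_n=1/\log n$ gives a fixed model in which $\sqrt n(\hat\beta-\beta_0)$ is not bounded in probability. So the asymptotic normality asserted in [11] fails under these conditions.

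## 4. Concluding Remarks

Under C1–C3, the bound for $\beta_0$ in Lemma 1 of [11] is the best possible for the estimator defined there. Random tie-breaking, which needs no tuning, raises the guaranteed rate to exactly $n^{5/12}$. In the example $(Q_0+Q_n')/2$ with clusters (3), even discarding the replicated half of the sample improves the rate.

The lower bounds concern these three estimators, and are not minimax bounds over all estimators. They use irregular designs, and for a fixed design they hold along a subsequence of sample sizes. For smooth designs, Theorem 1 gives the upper bound $n^{-5/12}$, and we do not claim that it is attained there.

## Appendix

The letters $c,C$ denote positive constants that may change from line to line, and $\|\cdot\|_p$ is the $L_p$ norm of a random variable.

**Notation.** In Lemmas 1–4 the design is fixed. The $\delta_i$ are independent Bernoulli variables, labelled so that their means satisfy $\eta\le\mu_1\le\dots\le\mu_n\le1-\eta$. Put $\xi=\delta-\mu$.

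An *order* is a permutation $\pi$, where $\pi(i)$ is the rank of observation $i$. The identity is $\iota$. An *inversion* is a pair $i<j$ with $\pi(j)<\pi(i)$. We call $\pi$ *$h$-sorted* if $\pi(j)<\pi(i)$ implies $\mu_j\le\mu_i+h$. In that case

$$|\mu_i-\mu_{\pi(i)}|\le h. \tag{5}$$

Indeed, if $\pi(i)=r>i$, some observation with label at least $r$ is ranked before $i$. The case $r<i$ is symmetric.

Let $H_r(\pi)=\{i:\pi(i)>r\}$ for $0\le r\le n$. Let $\mathcal C_\pi$ be the cone of vectors that are nondecreasing in the order $\pi$, and let $\Pi_\pi$ be the projection onto it. Put

$$G(\pi)=|\Pi_\pi\delta|^2,\qquad\bar G(\pi)=G(\pi)-EG(\pi).$$

Then $\tilde R(\beta)=|\delta|^2-G(\pi_\beta)$. For a function $X$ of $\delta$, let $\nabla_iX$ be its value with $\delta_i=1$ minus its value with $\delta_i=0$.

**Technical tools.** We use the following published results.

(T1) The set $\mathcal C_\pi\cap[0,1]^n$ has Euclidean metric entropy at most $C\sqrt n/x$ at radius $x$ [15, Theorem 2.7.5]. If a set $\mathcal W\ni0$ has entropy at most $C\sqrt n/x+A$, with $A\ge1$, then sub-Gaussian chaining [15, Section 2.2] gives

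$$\Big\|\sup_{y\in\mathcal W,\,|y|\le t}\langle\xi,y\rangle\Big\|_p\le C_p(n^{1/4}t^{1/2}+t\sqrt A).$$

(T2) A VC class of sets has $L_1$ covering numbers at most $Cx^{-V}$, $0<x\le1$, under every measure of mass at most one. Here $C$ and $V$ depend only on its index [15, Theorem 2.6.4]. For an i.i.d. sample with empirical measure $\mathbb P_n$, with probability at least $1-1/n$, all sets $A$ in the class satisfy $\mathbb P_nA\ge PA/2-C(\log n)/n$ [6, Theorem 5.1].

(T3) For $p\ge2$, $\|X-EX\|_p\le C_p\big\|\{\sum_i(\nabla_iX)^2\}^{1/2}\big\|_p$ [7, Theorem 2].

(T4) Let $v=\Pi_\pi x$. Then $\langle x-v,y\rangle\le0$ for $y\in\mathcal C_\pi$, and $x-v$ sums to zero on each level set of $v$. The value of $v$ at rank $r$ is

$$v_{(r)}=\min_{l'\ge r}\max_{l\le r}\mathrm{Av}(l,l')=\max_{l\le r}\min_{l'\ge r}\mathrm{Av}(l,l'),$$

where $\mathrm{Av}(l,l')$ is the average of $x$ over ranks $l,\dots,l'$ [13, Chapter 1]. As for any closed convex cone, $|\Pi_\pi x|^2$ has gradient $2\Pi_\pi x$.

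By (T4), $\max_r\sum_{i\in H_r(\pi)}(x_i-t)=\sum_i(v_i-t)_+$. Hence, for $x\in[0,1]^n$,

$$|\Pi_\pi x|^2=2\int_0^1\max_r\sum_{i\in H_r(\pi)}(x_i-t)\,dt. \tag{6}$$

For a given $\pi$, define

$$D(t)=\sum_i(\mu_i-t)_+-\max_r\sum_{i\in H_r(\pi)}(\mu_i-t)=\min_r\sum_{i\in H_r(\pi)\triangle\{\mu>t\}}|\mu_i-t|.$$

Let $I(t)$ be the number of inversions with $\mu_i\le t<\mu_j$. If $\pi$ is $h$-sorted, then

$$|\mu-\Pi_\pi\mu|^2=2\int_0^1D(t)\,dt,\qquad D(t)\le h\sqrt{I(t)}. \tag{7}$$

The equality follows from (6). For the inequality, choose $r$ so that $H_r(\pi)$ and $\{\mu>t\}$ have the same size. Each set then has the same number $\ell$ of elements outside the other. All $\ell^2$ cross pairs are inversions counted by $I(t)$, and matching the two groups gives $D(t)\le\ell h$.

**Lemma 1** (A ballot bound). *Let $K\ge1$, $0<b\le\eta/2$, $t\in[\eta,1-\eta]$ and $|\lambda-t|\le b$. Let $x_1,\dots,x_N$ be independent Bernoulli variables with means at least $\max(\eta,t-b)$. Suppose at most $Kb^{-2}$ of the means are below $t+2b$. Then, with probability at least $c(\eta,K)\,b$, all the sums $S_l=\sum_{i\le l}(x_i-\lambda)$ are nonnegative.*

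**Proof.** Put $x_i=1$ for $i>N$, and let $\theta=16b/\eta^3$. Since $e^y\ge1+y+y_+^2/2$,

$$Ee^{\theta(x_i-\lambda)}\ge1-2b\theta+\theta^2\eta^3/8=1.$$

So $e^{\theta S_l}$ is a submartingale. Condition on $x_1=1$, which has probability at least $\eta$ and gives $S_1\ge\eta/2$. Let $A=3K+1$, and let $q$ be the conditional probability that the walk leaves $[0,A/b)$ at the top. Optional stopping gives $e^{\theta\eta/2}\le1+qe^{\theta(A/b+1)}$, so $q\ge cb$.

By Hoeffding's lemma, $Ee^{-b(x_i-\lambda)}\le e^{3b^2}$ for the at most $Kb^{-2}$ exceptional indices, and it is at most 1 for the others. By the supermartingale maximal inequality, the probability that the walk later falls by $A/b$ is at most $e^{3K-A}=e^{-1}$. ∎

Part (i) of the next lemma is a transposition inequality of the type studied by Hollander, Proschan and Sethuraman [10]. Part (ii) is the quantitative form that we need.

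**Lemma 2** (Expected criterion). *(i) $EG(\pi)\le EG(\iota)$ for every $\pi$, with equality if $\pi$ is $0$-sorted.*

*(ii) Let $\theta>0$ and $0<h\le\eta/2$. If $\pi$ is $h$-sorted and $|\mu-\Pi_\pi\mu|^2\ge\theta nh^2$, then*

$$EG(\iota)-EG(\pi)\ge c(\eta,\theta)\,nh^2.$$

**Proof.** Put $W_r=\sum_{i\in H_r(\pi)}(\delta_i-\lambda)$, $G_\lambda(\pi)=\max_rW_r$ and $g(\lambda)=EG_\lambda(\iota)-EG_\lambda(\pi)$. By (6), $EG(\iota)-EG(\pi)=2\int_0^1g$.

*Step 1: exchanges.* Turn $\pi$ into $\iota$ by repeatedly exchanging adjacent inversions. Each inversion is exchanged exactly once, and no new inversion is created.

Suppose $i<j$ are exchanged at ranks $r,r+1$. In the law of the two responses at these ranks, this moves probability $\mu_j-\mu_i$ from the pattern $(1,0)$ to the pattern $(0,1)$. That change of pattern raises $W_r$ by one and leaves the other sums unchanged. Hence $g\ge0$, and (i) follows.

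Let $\mathcal A_\lambda$ be the event that all partial sums of $\delta-\lambda$ running right from rank $r+2$ are nonnegative, and all those running left from rank $r-1$ are nonpositive. On $\mathcal A_\lambda$, the pattern $(1,0)$ gives the maximum $\max(W_{r-1},W_{r+1})$. The pattern $(0,1)$ gives $W_r=W_{r-1}+\lambda=W_{r+1}+1-\lambda$. So the exchange raises $EG_\lambda$ by at least

$$(\mu_j-\mu_i)\min(\lambda,1-\lambda)P(\mathcal A_\lambda). \tag{8}$$

*Step 2: a local scale.* Let $K=\max\{1,(64/\theta)^2\}$ and $N(t,x)=\#\{i:|\mu_i-t|\le2x\}$. For $t\in[0,1]$, let $b(t)$ be the smaller of $\eta/2$ and the least $x>0$ with $x^2N(t,x)\ge K$. At most $Kb(t)^{-2}$ of the means satisfy $|\mu_i-t|<2b(t)$. We claim that

$$\int_0^1b(t)^{-3}dt\le Cn. \tag{9}$$

It suffices to treat the points with $b(t)<\eta/2$. For these, the interval $J_t=[t-2b(t),t+2b(t)]$ contains at least $Kb(t)^{-2}$ means. Choose such points $t_1,t_2,\dots$ successively. Require $J_{t_l}$ to be disjoint from the earlier intervals, and $b(t_l)$ to be at most twice the infimum over the points still eligible. The process stops, and $\sum_lb(t_l)^{-2}\le n$.

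Given $t$, let $J_{t_l}$ be the first chosen interval that meets $J_t$. Then $b(t_l)\le2b(t)$ and $|t-t_l|\le6b(t)$. Therefore $b(t)^{-3}\le512\sum_l\{b(t_l)+|t-t_l|\}^{-3}$, and integration gives (9).

*Step 3: sparse levels.* Let $S=\{t:b(t)\ge h\}$. Consider the exchange of $i<j$, and let $t\in S\cap[\mu_i,\mu_j)$. The current order is $h$-sorted. So the means to the right of the pair are at least $t-h$, and those to the left are at most $t+h$.

Apply Lemma 1 on the right, and to the complementary responses on the left. This gives $P(\mathcal A_\lambda)\ge cb(t)^2$ for $|\lambda-t|\le b(t)$. By (8), the exchange raises $EG$ by at least $c(\mu_j-\mu_i)b(t)^3$. This holds for every such $t$, so the gain is at least $c\int_{S\cap[\mu_i,\mu_j)}b^3$. Summing over inversions and using (7), Cauchy–Schwarz and (9),

$$EG(\iota)-EG(\pi)\ge c\int_Sb^3I\ge\frac c{h^2}\int_Sb^3D^2\ge\frac c{nh^2}\Big(\int_SD\Big)^2. \tag{10}$$

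*Step 4: dense levels.* Let $t\notin S$ and $N=N(t,h)$, so that $h^2N\ge K$. Take $\lambda=t$ in $W_r$. Let $r_-$ be the largest rank with mean below $t-2h$, or $0$ if there is none. Let $r_++1$ be the smallest rank with mean above $t+2h$, or $n+1$ if there is none.

Since $\pi$ is $h$-sorted, ranks up to $r_-$ have means below $t-h$, ranks beyond $r_+$ have means above $t+h$, and $0\le r_+-r_-\le N$. Now

$$G_t(\pi)\le\max_{r_-\le r\le r_+}W_r+\max_{r\le r_-}(W_r-W_{r_-})+\max_{r\ge r_+}(W_r-W_{r_+}).$$

By Doob's inequality, the first term has mean at most $\max_rEW_r+\sqrt N$. Each of the other two is the maximum of a walk with drift at most $-h$. By Hoeffding's lemma it exceeds $x$ with probability at most $e^{-8hx}$. Since $EG_t(\iota)\ge\sum_i(\mu_i-t)_+$, we obtain

$$g(t)\ge D(t)-\sqrt N-\frac1{4h}\ge D(t)-\frac{2hN(t,h)}{\sqrt K}.$$

As $\int N(t,h)\,dt\le4nh$,

$$\int_{S^c}g\ge\int_{S^c}D-\theta nh^2/8. \tag{11}$$

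By (7), one of $\int_SD$ and $\int_{S^c}D$ is at least $\theta nh^2/4$. Part (ii) follows from (10) in the first case, and from (11) and $g\ge0$ in the second. ∎

Set $\mu_r=v_{(r)}=0$ for $r<1$ and $\mu_r=v_{(r)}=1$ for $r>n$. For $1\le r\le n$ define

$$a_r=\inf_{L\ge1}\{\mu_{r+L}-\mu_{r-L}+L^{-1/2}\},$$

where $L$ is an integer. Part (i) below follows the method of Zhang [16].

**Lemma 3** (The fit and its increments). *Let $\pi$ be $h$-sorted, $h\ge0$, and let $v=\Pi_\pi\delta$.*

*(i) $\|v_{(r)}-\mu_r\|_p\le C_p(a_r+h)$ and $\sum_ra_r^{5/2}\le Cn^{1/6}$.*

*(ii) $\nabla_iG(\pi)=2v_i+e_i$, where $\|e_i\|_p\le C_{p,\eta}(a_{\pi(i)}+h)$, and $\sum_i|e_i|\le C\sqrt n$ for every value of $\delta$.*

*(iii) $EG(\iota)-EG(\pi)\le Ch\{\sqrt n+\max_i|\pi(i)-i|\}$.*

**Proof.** (i) Suppose $r+L\le n$. By (T4) and (5), $v_{(r)}-\mu_{r+L}-h$ is at most the largest average of $\xi$ over an interval of at least $L$ ranks ending at $r+L$. By Hoeffding's maximal inequality, this exceeds $x$ with probability at most $e^{-2Lx^2}$. If $r+L>n$, then $v_{(r)}\le\mu_{r+L}$ trivially. The lower bound is symmetric.

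Next, $\sum_r(\mu_{r+L}-\mu_{r-L})\le2L$. Taking $L=\lceil4/x^2\rceil$ and using $a_r\le2$ gives $\#\{r:a_r>x\}\le\min(n,Cx^{-3})$. Integrating against $x^{3/2}dx$ gives the second claim.

(ii) Let $v^\circ$ be the fit after $\delta_i$ is flipped. By (T4), the $i$th fitted value is monotone in the $i$th response, and $|e_i|\le2|v_i^\circ-v_i|$. The flipped data have density at most $1/\eta$ with respect to the original data, so (i) gives the moment bound.

Let $r=\pi(i)$. A flip changes an average over at least $L$ ranks by at most $1/L$. Hence (T4) gives $v_{(r-L)}-1/L\le v_i^\circ\le v_{(r+L)}+1/L$. Summing, $\sum_i|e_i|\le4L+2n/L$. Take $L=\lceil\sqrt n\rceil$.

(iii) Let $\Psi(q)=E|\Pi_\iota x|^2$ for independent Bernoulli variables $x_r$ with means $q_r$. Then $EG(\iota)=\Psi(\mu)$ and $EG(\pi)=\Psi(\mu^\pi)$, where $\mu^\pi_r=\mu_{\pi^{-1}(r)}$. By the deterministic part of (ii), the gradient of $\Psi$ is everywhere twice a nondecreasing vector in $[0,1]^n$, plus a vector of $\ell_1$ norm at most $C\sqrt n$.

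The entries of $\mu-\mu^\pi$ sum to zero and are at most $h$ in absolute value. Matching inversions as in (7) shows that their partial sums are at most $h\max_i|\pi(i)-i|$ in absolute value. Integrate the gradient along the segment from $\mu^\pi$ to $\mu$, and sum by parts. ∎

Now fix $A\ge1$ and put $h=An^{-1/3}$. Let $B_j=\{i:(j-1)h\le\mu_i<jh\}$ and $B_j^*=B_{j-1}\cup B_j\cup B_{j+1}$. For two orders $\pi,\pi'$, let $\nu_j$ be the number of pairs in $B_j^*$ that they order differently. Summing over nonempty $B_j^*$, define

$$\rho(\pi,\pi')=\frac1{3n}\sum_j\frac{\nu_j}{\#B_j^*}.$$

This is an $L_1$ distance for a measure of mass at most one on pairs. There are $O(n^{1/3})$ bins, and $\nu_j\le2\,\#B_j^*\max_i|\pi(i)-\pi'(i)|$. Therefore

$$\rho(\pi,\pi')\le Cn^{-2/3}\max_i|\pi(i)-\pi'(i)|. \tag{12}$$

**Lemma 4** (Fluctuations). *For $h$-sorted orders $\pi,\pi'$ and every $p\ge2$,*

$$\|\bar G(\pi)-\bar G(\pi')\|_p\le C_{p,A,\eta}\,n^{1/6}\rho(\pi,\pi')^{1/288}. \tag{13}$$

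*If $\mathcal O$ is a family of $h$-sorted orders of the form $\pi_\beta$, with $\rho$-diameter $\rho_0$, then*

$$E\max_{\pi,\pi'\in\mathcal O}|\bar G(\pi)-\bar G(\pi')|\le C_{d,A,\eta}\,n^{1/6}\rho_0^{1/576}. \tag{14}$$

**Proof.** Assume $\pi\ne\pi'$, and put $\rho=\rho(\pi,\pi')$ and $\sigma=\rho^{1/12}$. A pair that is ordered differently is an inversion of one of the two orders, so it lies in some $B_j^*$. Thus $\rho\ge1/(3n^2)$ and $\sqrt n\le C\sigma n^{2/3}$.

Call a random vector $y$ *small* if, for every $q\ge1$,

$$\Big\|\sum_i|y_i|\Big\|_q\le C_q\sigma n^{2/3},\qquad\Big\|\sum_i|y_i|^{5/2}\Big\|_q\le C_qn^{1/6}. \tag{15}$$

Hölder's inequality gives $|y|^2\le(\sum|y_i|)^{1/3}(\sum|y_i|^{5/2})^{2/3}$. So a small vector satisfies $\||y|\|_q\le C_qt$, where $t=\sigma^{1/6}n^{1/6}$.

Let $v,e$ and $v',e'$ be the vectors of Lemma 3 for $\pi$ and $\pi'$. Since $\sum_r(a_r+h)^{5/2}\le Cn^{1/6}$, that lemma shows that $e$ and $e'$ are small. With (5), it also shows that $|v-\mu|$ and $|v'-\mu|$ have $L_q$ norms at most $C_qn^{1/6}$.

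*Step 1: rearranging the fit.* Define $u\in\mathcal C_{\pi'}$ by $u_i=v_{(\pi'(i))}$. We show that $v-u$ is small. The second bound in (15) follows from (5) and Lemma 3(i). For the first, put $\ell_r=\#\{H_r(\pi)\setminus H_r(\pi')\}$. Then

$$\sum_i|v_i-u_i|=2\sum_{r=1}^{n-1}\ell_r(v_{(r+1)}-v_{(r)}).$$

The terms with $\ell_r\le\sigma n^{2/3}$ contribute at most $2\sigma n^{2/3}$. Call the other values of $r$ *heavy*. They are not random.

By (5), every member of $H_r(\pi)\triangle H_r(\pi')$ has mean within $h$ of $\mu_r$. Hence $\ell_r^2\le\nu_j$ when $r\in B_j$. Moreover, one of the two orders moves at least $\ell=\lceil\ell_r/2\rceil$ observations in each direction across the cut between $r$ and $r+1$, compared with $\iota$. The smallest and largest of their labels form an inversion, so $\mu_{r+\ell}-\mu_{r+1-\ell}\le h$. For heavy $r$ this gives

$$\mu_{r+1}-\mu_r\le h,\qquad\max(a_r,a_{r+1})\le h+C\ell^{-1/2}\le C\sigma^{-1/2}n^{-1/3}.$$

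Let $r'$ and $r''$ be the first and last heavy values in $B_j$. The heavy terms in $B_j$ contribute at most $2\sqrt{\nu_j}\,(v_{(r''+1)}-v_{(r')})$. By Lemma 3(i), this has $L_q$ norm at most $C_q\sqrt{\nu_j}\,\sigma^{-1/2}n^{-1/3}$. Cauchy–Schwarz gives $\sum_j\sqrt{\nu_j}\le3n\sqrt\rho=3n\sigma^6$. This proves the first bound in (15).

*Step 2: comparing the fits.* By (T4),

$$|v-v'|^2=\langle\delta-v',v\rangle+\langle\delta-v,v'\rangle,$$

and

$$\langle\delta-v',v\rangle\le\langle\delta-v',v-u\rangle\le\langle\xi,v-u\rangle+|v'-\mu|\,|v-u|.$$

The vector $v-u$ belongs to the convex set $\mathcal W=(\mathcal C_\pi\cap[0,1]^n)-(\mathcal C_{\pi'}\cap[0,1]^n)$, which contains $0$. Thus

$$\langle\xi,v-u\rangle\le\Big(1+\frac{|v-u|}t\Big)\sup_{y\in\mathcal W,\,|y|\le t}\langle\xi,y\rangle.$$

By (T1) and Step 1, the right side has $L_q$ norm at most $C_qn^{1/4}t^{1/2}=C_q\sigma^{1/12}n^{1/3}$. The product $|v'-\mu|\,|v-u|$ obeys the same bound. Exchanging the roles of $\pi$ and $\pi'$ handles the other inner product. Hence $\||v-v'|\|_p\le C\sigma^{1/24}n^{1/6}$.

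Since $\nabla_i\{G(\pi)-G(\pi')\}=2(v_i-v_i')+e_i-e_i'$, (T3) gives (13).

*Step 3: chaining.* The relation $\pi_\beta(i)<\pi_\beta(j)$ is a fixed Boolean combination of half-space conditions on $(T_i-T_j,Z_i-Z_j,V_i-V_j)$. The corresponding sets of pairs form a VC class whose index is bounded in terms of $d$. By (T2), $\mathcal O$ has covering numbers at most $Cx^{-288V}$ in the metric $\rho^{1/288}$. Take $p=576V$, with $V\ge1$. Chaining in $L_p$ [15, Theorem 2.2.4] bounds the left side of (14) by $Cn^{1/6}\int_0^{\rho_0^{1/288}}x^{-1/2}dx$. ∎

We return to random designs, with $\mu_i=F_0(U_i)$. Lemmas 1–4 will be applied conditionally on all the $(T_i,Z_i,V_i)$, after relabelling.

**Lemma 5** (Identification in the sample). *Under C1–C3, $\pi_\beta$ is $h_\beta$-sorted, where $h_\beta=2M^2|\beta-\beta_0|$. With probability tending to one uniformly over $\mathcal P$,*

$$|\mu-\Pi_{\pi_\beta}\mu|^2\ge\kappa n|\beta-\beta_0|^2/4\quad\text{for all }\beta\in\mathbb B\text{ with }|\beta-\beta_0|\ge n^{-1/2}.$$

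**Proof.** Write $h=h_\beta$, $X=T-\beta'Z$ and $\psi=F_0(U)$. Then $|F_0(X)-\psi|\le h/2$, which gives the first claim.

Call $H=\{X>x\}\cup\{X=x,V>y\}$ an upper set, allowing $x=\pm\infty$. Let $\psi_\beta$ be the $L_2$ projection of $\psi$ onto the cone of nondecreasing functions of $X$. It takes values in $[0,1]$. Since $V$ is independent of the design and $E(1_H\mid X)$ is nondecreasing, $E(\psi-\psi_\beta)1_H\le0$. Therefore every upper set satisfies

$$E|\psi-t|1_{H\triangle\{\psi>t\}}\ge E(\psi-t)_+-E(\psi_\beta-t)_+=:D_0(t).$$

By C3, $2\int_0^1D_0=E(\psi-\psi_\beta)^2\ge\kappa|\beta-\beta_0|^2$.

The minimum defining $D(t)$ is attained by an upper set with

$$\{F_0(X)>t+h/2\}\subset H\subset\{F_0(X)>t-h/2\},$$

because moving $H$ into this range only shrinks the symmetric difference. For such $H$,

$$|\psi-t|1_{H\triangle\{\psi>t\}}=\int_0^h1_{(H\triangle\{\psi>t\})\cap\{|\psi-t|>z\}}\,dz.$$

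As $\beta,H,t,z$ vary, the sets on the right form a VC class whose index is bounded in terms of $d$. By (T2), with probability at least $1-1/n$, we have $D(t)\ge nD_0(t)/2-Ch\log n$ for all $\beta$ and $t$. Integrate and use (7). ∎

**Proof of Theorem 1.** We work on the event of Lemma 5, and may assume that the estimator is at distance at least $n^{-1/2}$ from $\beta_0$.

*Part (i).* We treat $\hat\beta$ and $\tilde\beta$ together. If the estimator equals $\beta$, its fitted vector $v$ lies in $\mathcal C_{\pi_\beta}\cap[0,1]^n$. It satisfies $|\delta-v|\le|\delta-\mu|$, that is, $|v-\mu|^2\le2\langle\xi,v-\mu\rangle$.

By the VC property and Sauer's lemma, the number of orders $\pi_\beta$ is polynomial in $n$. So (T1) and Markov's inequality give

$$P(t<|v-\mu|\le2t)\le Ct^{-2}(n^{1/4}t^{1/2}+t\sqrt{\log n}).$$

Summing over $t=2^lAn^{1/6}$, $l\ge0$, shows that $|v-\mu|^2=O_p(n^{1/3})$ uniformly. Lemma 5 gives $\kappa n|\beta-\beta_0|^2/4\le|v-\mu|^2$, which proves the rate $n^{-1/3}$ for both estimators.

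*Part (ii).* Fix $A$, and let $\mathcal O=\{\pi_\beta:\beta\in\mathbb B,\ h_\beta\le An^{-1/3}\}$. By part (i), each estimator satisfies $h_\beta\le An^{-1/3}$ with probability close to one when $A$ is large.

The order $\pi_{\beta_0}$ is $0$-sorted, and $G(\pi_{\tilde\beta})\ge G(\pi_{\beta_0})$. Under $\mathcal P_c$, the design points are almost surely distinct, so ties occur only for $\beta$ in finitely many hyperplanes. Choose $\beta^*\in\mathbb B$ outside these hyperplanes, so close to $\beta_0$ that $\pi_{\beta^*}$ is $0$-sorted and belongs to $\mathcal O$. Then

$$\tilde R(\hat\beta)\le R(\hat\beta)\le R(\beta^*)=\tilde R(\beta^*).$$

In both cases, the value $\beta$ of the estimator satisfies $G(\pi_\beta)\ge G(\pi^*)$ for a $0$-sorted order $\pi^*\in\mathcal O$. Lemma 5 allows us to apply Lemma 2 with $h=h_\beta$ and $\theta=\kappa/(16M^4)$. This gives

$$cn|\beta-\beta_0|^2\le\max_{\pi,\pi'\in\mathcal O}|\bar G(\pi)-\bar G(\pi')|.$$

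By (14), the right side has expectation at most $Cn^{1/6}$. This proves (ii).

*Part (iii).* Exchanging adjacent inversions shows that $\sum_i\mu_i\{i-\pi_\beta(i)\}=\int_0^1I$. By (7) and Lemma 5,

$$\int_0^1I\ge h_\beta^{-2}\Big(\int_0^1D\Big)^2\ge cn^2|\beta-\beta_0|^2.$$

Also $\sum_i\xi_i\pi_\beta(i)=\sum_{r=0}^{n-1}\sum_{i\in H_r(\pi_\beta)}\xi_i$. The upper sets form a VC class, so (T2) and chaining show that this is $O_p(n^{3/2})$, uniformly in $\beta$. Comparing the criterion at $\check\beta$ and $\beta_0$ gives $|\check\beta-\beta_0|^2=O_p(n^{-1/2})$. ∎

**Proof of Theorem 2.** We first prove a statement that can be iterated. Fix $\alpha\in(0,1/2]$ and a nondegenerate closed interval $J\subset[1,2]$. Fix a *background* design $Q_b$ that mixes $Q_0$, with positive weight, and possibly a second design $Q_1$. Under $Q_1$, we require $|T|\le1$, and $U$ lies in $[1,2]$ at a positive distance from $J$. In case (i), $Q_1$ has finite support. In cases (ii) and (iii), $U$ has a bounded density under $Q_1$.

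*Claim. One can choose $Q_n'$ as in Section 3.1, with $w\ge c'r_n$ for large $n$, so that under $(1-\alpha)Q_b+\alpha Q_n'$,*

$$\liminf_nP(\text{every optimizer has }|s|\ge w)\ge p.$$

*The constant $c'>0$ may depend on $Q_b,\alpha,J$, but $p$ does not.*

We index orders and criteria by $s$. In all three cases $w\to0$ and $nw/\log n\to\infty$. With probability tending to one, every interval of length $8w$ then contains at most $Cnw$ of the $U_i$ from the continuous part of the background. For $|s|\le2w$, two observations change places only if $|U_i-U_j|\le4w$. So, within that part of the sample,

$$\pi_s\text{ is }4w\text{-sorted},\qquad\max_i|\pi_s(i)-\pi_0(i)|\le Cnw\qquad(|s|\le2w). \tag{16}$$

Below, $C_1$ denotes a constant that does not depend on the small multiplier chosen in $w$.

*Case (i).* Use the clusters (3). Choose $k\asymp n^{1/3}$ so that $\tau\sqrt m\to\Lambda$, and put $w=\omega m^{-1/2}$. Here $\Lambda$ is a large constant and $\omega$ a small one. With probability tending to one, the counts at the three atoms are $(1+o(1))mq_l$, uniformly over the clusters, where $(q_1,q_2,q_3)=(1/2,1/4,1/4)$. Condition on such a design, satisfying (16).

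Let $X_j$ be the squared distance, weighted by the counts, from the three response averages in cluster $j$ to the set $\{x_1\le x_2\le x_3\}$. Let $X_j^*$ be the corresponding squared distance to

$$\{\Phi(u_j-\tau/2)\le x_2\le x_1\le x_3\le\Phi(u_j+\tau/2)\}.$$

The pairs $(X_j,X_j^*)$ are independent. Comparison with the constant fit $\Phi(u_j)$ shows that their second moments are bounded.

Consider any sequence of clusters with $u_j\to u$. Center the averages at $\Phi(u_j)$ and multiply by $\sqrt m$. They converge to independent normal variables with means $\omega\varphi(u)(0,2,6)$ and variances $\Phi(u)\{1-\Phi(u)\}/q_l$. The bounds in $X_j^*$ become $\pm\Lambda\varphi(u)/2$. By uniform integrability, $EX_j$ and $EX_j^*$ converge to their Gaussian counterparts. As $\omega\to0$ and $\Lambda\to\infty$, these converge, uniformly in $u\in[1,2]$, to the values for zero means and no bounds. We compute those values.

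After removing the constant direction, the monotone cone with successive weights $n_1,n_2,n_3$ is a planar wedge. Its angle $\vartheta$ satisfies

$$\cos^2\vartheta=\frac{n_1n_3}{(n_1+n_2)(n_2+n_3)}.$$

Integration in polar coordinates shows that a standard planar normal vector has mean squared distance $3/2-\vartheta/\pi$ from this wedge. The weights $(2,1,1)$ give $\cos\vartheta=1/\sqrt3$, and the weights $(1,2,1)$ give $\cos\vartheta=1/3$. The limiting value of $E(X_j-X_j^*)$ is thus

$$\Phi(u)\{1-\Phi(u)\}\,\frac{\arccos(1/3)-\arccos(1/\sqrt3)}\pi>0.$$

By compactness and Chebyshev's inequality, there are numerical constants $\Lambda,\omega_0,c_1>0$ such that, for each fixed $\omega\le\omega_0$,

$$P\Big\{\sum_j(X_j-X_j^*)\ge c_1k\Big\}\to1. \tag{17}$$

Let $\tilde R_0$ be the tie-broken criterion of the subsample from $Q_0$. Let $R_a$ be the sum of squares of all the other responses about their atom averages. Dropping the constraints between groups gives

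$$R(s)\ge\tilde R_0(s)+R_a+\sum_jX_j\qquad(|s|<w).$$

At $s=2w$, the subsample from $Q_0$ almost surely has no ties. Fit it by its isotonic regression $v$, truncated above at $\Phi(1/2)$. Fit each atom of $Q_1$ by its true mean, and each cluster by the minimizer defining $X_j^*$. For large $n$, this is a nondecreasing function of the index.

By (T4) and Lemma 3(i), truncation adds

$$\sum_i\{v_i-\Phi(1/2)\}_+^2\le C\sum_i|v_i-\mu_i|^{5/2}=O_p(n^{1/6})$$

to the sum of squares. The finitely many atoms of $Q_1$ add $O_p(1)$. Hence

$$R(2w)\le\tilde R_0(2w)+R_a+\sum_jX_j^*+O_p(n^{1/6}).$$

Finally, (16), Lemma 2(i), Lemma 3(iii) and (14) give

$$\tilde R_0(2w)-\min_{|s|<w}\tilde R_0(s)\le C_1nw^2+O_p(n^{1/6}).$$

Since $nw^2=\omega^2k/\alpha$, we can choose $\omega$ so that $C_1nw^2\le c_1k/2$. By (17), $R(2w)<\min_{|s|<w}R(s)$ with probability tending to one.

*Case (ii).* Use the clusters (4). Choose $k\asymp n^{1/3}$ so that $\tau\sqrt m\to1$, and put $w=\omega n^{-5/12}$. At a cost of $O(1/n)$ in total variation, we may assume that every cluster observation has $T=\zeta$ and response mean exactly $\Phi(u_j)$. Condition on a design satisfying (16) whose cluster sizes $m_j$ all lie in $[m/2,2m]$. This event has probability tending to one.

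Label the observations so that $\pi_0=\iota$. Let $\iota^*$ reverse every cluster and leave the background fixed. Both orders are $0$-sorted. Choose $s^*\in(w,2w]$ at which there are no ties.

For $|s|<w$, the ranks under $\pi_s$ and $\iota$ differ by at most $Cnw$. The same is true of $\pi_{s^*}$ and $\iota^*$. By (12), the corresponding $\rho$-distances are $O(n^{-1/12})$. Apply Lemma 4, Lemma 2(i), and Lemma 3(iii) with the observations relabelled according to $\iota^*$. With $X=G(\iota^*)-G(\iota)$, we obtain

$$G(\pi_{s^*})-\max_{|s|<w}G(\pi_s)\ge X-C_1\omega^2n^{1/6}-o_p(n^{1/6}). \tag{18}$$

We now bound the moments of $X$. For large $n$, the constants in these bounds are numerical.

Reversing the responses within every cluster preserves their law and changes the sign of $X$. So $X$ is symmetric about zero, given the background responses. For ranks in clusters $2,\dots,k-1$, taking $L=\lfloor m/2\rfloor$ gives $a_r\le Cm^{-1/2}$. In the first and last clusters, $a_r\le C(1+l)^{-1/2}$, where $l$ is the distance to the nearer end of the cluster. Thus the sum of $a_r^2$ over all cluster ranks is at most $Ck+C\log n\le Ck$. Apply (T3) conditionally on the background responses, take expectations, and use Lemma 3 with $h=0$. This gives

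$$EX^4\le Ck^2. \tag{19}$$

For the second moment, let $v=\Pi_\iota\delta$ and $v^*=\Pi_{\iota^*}\delta$. Let $r$ and $r+1$ lie in cluster $j$. By (T4), $v_r\le\lambda\le v_{r+1}$ if all averages ending at $r$ are at most $\lambda$ and all averages starting at $r+1$ are at least $\lambda$. Apply Lemma 1 on both sides, with $t=\Phi(u_j)$, $b=m^{-1/2}$ and a numerical $K$. The event has probability at least $cb^2$ for $|\lambda-t|\le b$. Integrating over $\lambda$,

$$E(v_{r+1}-v_r)\ge cm^{-3/2}.$$

Put $L_j=\lfloor m_j/2\rfloor$, and pair each of the first $L_j$ observations $i$ of cluster $j$ with $i+L_j$. Then $E(v_{i+L_j}-v_i)\ge cm^{-1/2}$, while $v^*_{i+L_j}\le v_i^*$. Summing $E(\nabla_iX-\nabla_{i+L_j}X)$ over all pairs and using Lemma 3(ii),

$$\sum_{i\text{ in clusters}}|E\nabla_iX|\ge ck\sqrt m-C\sqrt n.$$

Here $k\sqrt m\asymp n^{2/3}$, and the sum has at most $2km$ terms. Bessel's inequality for the standardized $\xi_i$, followed by Cauchy–Schwarz, gives

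$$EX^2\ge\sum_i\mu_i(1-\mu_i)(E\nabla_iX)^2\ge ck. \tag{20}$$

By (19), (20), symmetry and the Paley–Zygmund inequality, $P(X\ge c_2\sqrt k)\ge p_0$ for numerical $c_2,p_0>0$. Choose $\omega$ so that $C_1\omega^2n^{1/6}\le c_2\sqrt k/2$ for large $n$. By (18), with probability at least $p_0-o(1)$,

$$R(s^*)=\tilde R(s^*)<\min_{|s|<w}\tilde R(s)\le\min_{|s|<w}R(s).$$

This proves the claim for both $\hat\beta$ and $\tilde\beta$.

*Case (iii).* Use (4) with $k=1$ and $w=\omega n^{-1/4}$, and make the same total variation reduction. The cluster has $N\sim\alpha n$ observations and occupies a fixed interval of ranks for $|s|\le2w$. Its contribution to the rank criterion is constant for $|s|<w$. At $s=2w$, this contribution changes by $\sum_{l=1}^N(N+1-2l)\delta_{[l]}$, where the $\delta_{[l]}$ are its responses in the order $\pi_0$. After division by $n^{3/2}$, this converges to a centered normal variable with positive variance not depending on $\omega$.

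By (16), the background has $O(n^2w)$ inversions, each with a difference in means of at most $4w$. The mean of its contribution therefore varies by at most $C_1n^2w^2=C_1\omega^2n^{3/2}$ over $|s|\le2w$. By Hoeffding's inequality and a union bound over $O(n^2)$ orders, its centered contribution varies by $O_p(nw\sqrt{n\log n})=o_p(n^{3/2})$. For small $\omega$, the value $2w$ thus beats every $|s|<w$ with probability at least $1/3$, for large $n$. The claim is proved.

*Conclusion.* For (a), take $Q_b=Q_0$, $\alpha=1/2$ and $J=[1,2]$, and recall that $|\beta-1|\ge|s|/2$.

For (b), take disjoint nondegenerate closed intervals $J_1,J_2,\dots$ in $[1,2]$. Start from $Q^{(0)}=Q_0$ and $n_0=1$. At stage $l$, apply the claim with $Q_b=Q^{(l-1)}$, $J=J_l$ and $\alpha=\alpha_l=2^{-l-1}/n_{l-1}$. Since $\gamma_n\to0$, we can choose $n_l>n_{l-1}$ so that the following holds for samples of size $n_l$ from

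$$Q^{(l)}=(1-\alpha_l)Q^{(l-1)}+\alpha_lQ_{n_l}'.$$

With probability at least $p-1/l$, every optimizer satisfies $|\beta-1|\ge\gamma_{n_l}r_{n_l}$.

The designs $Q^{(l)}$ converge in total variation to a design $Q$. Since $\sum_l\alpha_l\le1/2$, we have $Q\ge Q_0/2$, so C1–C3 hold. The distance between $Q$ and $Q^{(l)}$ is at most $2^{-l}/n_l$. The laws of samples of size $n_l$ therefore differ by at most $2^{-l}$, which gives the probability bound in (b).

Finally, every design used in (a) and (b) is a finite or countable mixture of $Q_0$ and components $Q_n'$. In case (i), $T$ is a random sign under each component. In cases (ii) and (iii), each component has no atoms and satisfies $E(T\mid U)=0$, that is, $E(Z\mid U)=-U$. These properties pass to the mixture. ∎
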